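\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\mb}{\mathbf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\lest}{\le_{\mathrm{st}}}
\newcommand{\ua}{\mb{a}}
\newcommand{\ub}{\mb{b}}
\newcommand{\ue}{\mb{e}}
\newcommand{\um}{\mb{m}}
\newcommand{\uv}{\mb{v}}
\newcommand{\ux}{\mb{x}}
\newcommand{\uy}{\mb{y}}
\newcommand{\uI}{\mb{I}}
\newcommand{\uK}{\mb{K}}
\newcommand{\uL}{\mb{L}}
\newcommand{\uM}{\mb{M}}
\newcommand{\uN}{\mb{N}}
\newcommand{\uQ}{\mb{Q}}
\newcommand{\uR}{\mb{R}}
\newcommand{\uW}{\mb{W}}
\newcommand{\uX}{\mb{X}}
\newcommand{\uY}{\mb{Y}}
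\newcommand{\uZ}{\mb{Z}}
\newcommand{\uSig}{\bm{\Sigma}}
\newcommand{\uOm}{\bm{\Omega}}
\newcommand{\uLam}{\bm{\Lambda}}
\newcommand{\uth}{\bm{\theta}}
\newcommand{\uvth}{\bm{\vartheta}}
\newcommand{\ual}{{\bm{\alpha}}}
\newcommand{\uga}{{\bm{\gamma}}}

\begin{document}

\begin{frontmatter}
\title{Loewner Monotonicity of the Distribution of the Scalar Schur Complement
Holds for Complex, but Not for Real, Noncentral Wishart Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the scalar Schur complement in a nonsingular noncentral Wishart
matrix grows with the noncentrality matrix when the covariance and the degrees of
freedom are fixed. For complex matrices, we prove that the Schur complement and the
index of its chi-square mixture representation are stochastically nondecreasing in
the Loewner order, for noncentralities of any rank. For real matrices this is false
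in every dimension $p\ge 2$, even for the mean, but it is true when the noncentrality
matrix is multiplied by an increasing scalar.
\end{abstract}

\begin{keyword}
Chi-square mixture; Loewner order; stochastic order; zero-forcing detection.
\end{keyword}
\end{frontmatter}

\section{Introduction}

\subsection{Motivating the comparison of noncentralities}

Let $\uX$ be a Gaussian matrix with mean $\uM$, and let $\uW=\uX^*\uX$. The scalar
Schur complement $w_{11\cdot2}=1/(\uW^{-1})_{11}$ is the squared distance from the
first column of $\uX$ to the span of the others. In the real case it is a residual
sum of squares with random regressors. In the complex case it is proportional to the
signal-to-noise ratio of zero-forcing detection on a multiple-antenna channel with
line-of-sight component $\uM$ \cite{zf14,zf16}.

Siriteanu, Kuriki, Richards and Takemura \cite{skrt} wrote the distribution of
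$w_{11\cdot2}$ as a mixture of central $\chi^2$ distributions. For $\rank\uM=1$, their
mixture index is conditionally Poisson with mean $\lambda u/2$, where $u$ is a
noncentral beta variable with noncentrality $\tau$. The two parameters pull in
opposite directions. The index grows with $\lambda$, which measures the mean of the
first column, and shrinks with $\tau$, which measures the mean of the other columns.
Amplifying $\uM$ raises both. Which effect wins? More generally, does $w_{11\cdot2}$
grow stochastically when $\uM^*\uM$ grows in the Loewner order?

Results of this kind are known for other functions of $\uW$. The closest is due to
H\"osli, Kim and Lapidoth \cite{hkl}: for complex matrices and each positive
semidefinite $\uK$, the variable $\log\det(\uI+\uX\uK\uX^*)$ is stochastically
nondecreasing in $\uM^*\uM$. Following \cite{dam}, they apply Anderson's inequality to
sublevel sets that are convex in each row of $\uX$. Stochastic monotonicity of the
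eigenvalues of $\uW$, for identity covariance, was conjectured in \cite{po}. Matsuda
\cite{matsuda} recently proved it in a strict form, and noted that the weak form
follows from the singular-value couplings in \cite{sniady,banks}. On the inverse of
$\uW$, Hillier and Kan \cite{hk} give exact expectation formulas.

Neither monotonicity method covers $w_{11\cdot2}$. This statistic depends on the
eigenvectors of $\uW$, and its sublevel sets are not convex in the rows. For instance,
a $2\times2$ matrix $\uX$ with second row $(0,1)$ has
$w_{11\cdot2}=|x_{11}|^2/(1+|x_{12}|^2)$. Moreover, both methods work over the real and
the complex numbers alike, whereas the answer to our question depends on the field. To
our knowledge, the question has not been treated before.

\subsection{Contributions and Organization of the Paper}

Throughout, $\uX$ is $n\times p$ with $n\ge p$, and its rows are independent with a
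common positive definite covariance. Only $\uOm=\uM^*\uM$ varies. We prove three
results.

First, in the complex case, the mixture index and the Schur complement are
stochastically nondecreasing in $\uOm$ for the Loewner order
(Proposition~\ref{prop:complex}). Hence, for a fixed scattered component, a larger
line-of-sight component never raises the zero-forcing outage probability of any stream.
Second, in the real case, this fails for all $n\ge p\ge2$: adding a rank-1 positive
semidefinite matrix to a rank-1 $\uOm$ can lower $\E[w_{11\cdot2}]$
(Proposition~\ref{prop:fail}). Third, the real case is nevertheless monotone along
every ray $c\,\uOm$, $c\ge0$, whatever the rank of $\uOm$
(Proposition~\ref{prop:ray}). In particular, when $\uM$ is amplified, the effect of
$\lambda$ prevails over that of $\tau$.

Section~\ref{sec:setup} recalls the mixture representation. Section~\ref{sec:weights}
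derives an integral for the cumulative mixture weights in the complex case, and
Section~\ref{sec:complex} determines the sign of its derivative.
Section~\ref{sec:real} treats the real case.

\subsection{Notation}

\begin{itemize}
\item Bold letters denote vectors and matrices. The conjugate transpose is $\cdot^*$,
written $\cdot'$ in the real case; $\ue_i$ is the $i$th coordinate vector; $\adj$ is
the adjugate. The Loewner order $\uOm\preceq\tilde\uOm$ means that $\tilde\uOm-\uOm$
is positive semidefinite, and $\uOm\succ\mb0$ means that $\uOm$ is positive definite.
\item A standard Gaussian matrix has independent centered Gaussian entries with
$\E|z_{ij}|^2=1$, circularly symmetric in the complex case. The stochastic order
$\xi\lest\tilde\xi$ means that $\Pr(\xi>w)\le\Pr(\tilde\xi>w)$ for all $w$.
\item $F_k(w)=e^{-w}\sum_{l\ge k}w^l/l!$ is the cumulative distribution function
(c.d.f.) of the gamma distribution with integer shape $k$, and
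$(\nu)_j=\nu(\nu+1)\cdots(\nu+j-1)$.
\item Multi-indices $\ual,\uga$ lie in $\{0,1,\dots\}^p$, with
$\uv^\ual=\prod_i v_i^{\alpha_i}$ and $\ual!=\prod_i\alpha_i!$. The coefficient of
$\zeta^k$ is denoted by $[\zeta^k]$. Contours are positively oriented.
\end{itemize}

\section{The scalar Schur complement and its mixture index}
\label{sec:setup}

\subsection{The mixture representation}

Let $\uX=\uM+\uZ\uSig^{1/2}$, with $\uZ$ standard Gaussian and $\uSig\succ\mb0$. Put
$d=1$ in the real case, $d=2$ in the complex case, and $\nu=n-p+1$. We call
$\uOm=\uM^*\uM$ the noncentrality matrix; in \cite{skrt} that name is used for
$\uSig^{-1}\uM^*\uM$.

Write $\uX=(\ux_1\ \ \uX_2)$ and $\uM=(\um_1\ \ \uM_2)$, and partition $\uSig$ to match.
Let $\uQ_2$ be the orthogonal projector onto $\ker\uX_2^*$, which almost surely has
dimension $\nu$. With
$\sigma_{11\cdot2}=\sigma_{11}-\bm\sigma_{21}^*\uSig_{22}^{-1}\bm\sigma_{21}$ and
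$\tilde\um_1=\um_1-\uM_2\uSig_{22}^{-1}\bm\sigma_{21}$, define
\[
\rho=\frac{w_{11\cdot2}}{\sigma_{11\cdot2}}=\frac{\ux_1^*\uQ_2\ux_1}{\sigma_{11\cdot2}},
\qquad
\delta=\frac{\tilde\um_1^*\uQ_2\tilde\um_1}{\sigma_{11\cdot2}} .
\]
Conditioning on $\uX_2$, as in \cite[Secs.~2 and 3]{skrt}, shows that $d\cdot\rho$ is
noncentral $\chi^2$ with $d\nu$ degrees of freedom and noncentrality $d\cdot\delta$.
Its distribution is therefore described by a \emph{mixture index} $B$, with
\begin{equation}
\label{eq:mix}
B\,|\,\delta\sim Pois(d\cdot\delta/2),\qquad
(d\cdot\rho)\,|\,B\sim\chi^2_{d\nu+2B}.
\end{equation}
The mixture weights are $\Pr(B=k)$, and $\E[\rho]=\nu+\E[\delta]$. Because $\uZ$ is
invariant under left multiplication by unitary (or orthogonal) matrices, these
distributions depend on $\uM$ only through $\uOm$. If $\tilde\delta,\tilde B,\tilde\rho$
correspond to a second noncentrality $\tilde\uOm$, then \eqref{eq:mix} gives
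\begin{equation}
\label{eq:chain}
\delta\lest\tilde\delta\quad\Longrightarrow\quad B\lest\tilde B
\quad\Longrightarrow\quad\rho\lest\tilde\rho .
\end{equation}

\subsection{Reduction to identity covariance}

The matrix
\[
\mb C=\begin{pmatrix}\sigma_{11\cdot2}^{-1/2}&\mb0\\
-\sigma_{11\cdot2}^{-1/2}\uSig_{22}^{-1}\bm\sigma_{21}&\uSig_{22}^{-1/2}\end{pmatrix}
\]
satisfies $\mb C^*\uSig\mb C=\uI_p$. The map $\uX\mapsto\uX\mb C$ leaves $\rho$ and
$\delta$ unchanged. It sends $\uOm$ to $\mb C^*\uOm\mb C$, which preserves ranks, rays
and the Loewner order. Thus we take $\uSig=\uI_p$ in all derivations.

\begin{remark}
The map $\uW\mapsto w_{11\cdot2}$ is Loewner monotone, so one might try to couple two
Wishart matrices with $\uW\preceq\tilde\uW$. For $p\ge2$ this is impossible in general,
even along a ray. Take $\uOm=\mb0$ and $\tilde\uOm=\ue_1\ue_1^*$. The entries $w_{22}$
and $\tilde w_{22}$ have the same distribution, so the coupling would force
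$w_{22}=\tilde w_{22}$, and hence $w_{21}=\tilde w_{21}$. However, $\E|w_{21}|^2=n$ and
$\E|\tilde w_{21}|^2=n+1$.
\end{remark}

\section{Cumulative mixture weights in the complex case}
\label{sec:weights}

In this section and the next, $\uX$ is complex. The derivations assume $p\ge2$, since
$\delta=\uOm$ is deterministic for $p=1$.

\subsection{Moments of the random noncentrality}

Put $\uLam=\uM_2\uM_2^*$ and
\[
\uL_z=(z\uI_n+\uLam)^{-1},\qquad P(z)=\det(z\uI_n+\uLam),\qquad
\phi(z)=\um_1^*\uL_z\um_1 .
\]
Given $\uX_2$, let $\uvth$ be uniform on the unit sphere of $\ker\uX_2^*$. We first
find the distribution of $\uvth$.

Suppose for the moment that $\uM_2=\mb0$, and write $\uX_2=\mb V(\uX_2^*\uX_2)^{1/2}$.
Then $(\uvth\ \ \mb V)$ is a uniform orthonormal $p$-frame, independent of
$\uX_2^*\uX_2$. Given $\uvth=\uth$, let $\uY$ be the $(n-1)\times(p-1)$ matrix that
represents $\uX_2$ in an orthonormal basis of $\uth^\perp$. Its frame is uniform, and
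its Gram matrix is Wishart with $n$, rather than $n-1$, degrees of freedom. Hence $\uY$
has density $\det(\uY^*\uY)\,(n-p)!/(n-1)!$ relative to the standard Gaussian
distribution.

For general $\uM_2$, let $\uN$ represent the projection of $\uM_2$ onto $\uth^\perp$.
The likelihood ratio relative to $\uM_2=\mb0$ is
\[
\exp(2\operatorname{Re}\tr\uM_2^*\uX_2-\tr\uLam)
=e^{-\uth^*\uLam\uth}\exp(2\operatorname{Re}\tr\uN^*\uY-\tr\uN^*\uN),
\]
and the last factor shifts the standard Gaussian distribution by $\uN$. Let
$\tr_j$ denote the sum of the principal minors of order $j$. Applying the Cauchy--Binet
formula and expanding each minor gives
\begin{align*}
(n-p)!\,\E\det\big[(\uN+\uZ)^*(\uN+\uZ)\big]
&=\sum_{j=0}^{p-1}(n-1-j)!\,\tr_j(\uN\uN^*)\\
&=\int_0^\infty e^{-t}\det(t\uI_{n-1}+\uN\uN^*)\,\dd t .
\end{align*}
By Cramer's rule, the last determinant equals $P(t)\,\uth^*\uL_t\uth$. So the density
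of $\uvth$ relative to the uniform distribution $\dd\uth$ on the unit sphere of
$\mathbb C^n$ is
\begin{equation}
\label{eq:theta}
\frac{e^{-\uth^*\uLam\uth}}{(n-1)!}\int_0^\infty e^{-t}P(t)\,\uth^*\uL_t\uth\,\dd t .
\end{equation}

Next, $\E[\,|\um_1^*\uvth|^{2j}\,|\,\uX_2]=j!\,\delta^j/(\nu)_j$. We evaluate the
resulting spherical integral by Laplace inversion, a standard device for Bingham-type
integrals (cf.\ \cite{kw}). For $g(\uy)=|\um_1^*\uy|^{2j}\,\uy^*\uL_t\uy$ and $z>0$,
polar coordinates and the Gaussian moment formula give
\begin{align*}
\int_0^\infty\frac{e^{-zr}r^{n+j}}{(n-1)!}&\int g(\uth)e^{-r\uth^*\uLam\uth}\,\dd\uth\,\dd r
=\frac1{\pi^n}\int_{\mathbb C^n}g(\uy)e^{-\uy^*(z\uI_n+\uLam)\uy}\,\dd\uy\\
&=\frac{j!}{P(z)}\Big[\phi(z)^j\tr(\uL_t\uL_z)+j\phi(z)^{j-1}\um_1^*\uL_t\uL_z^2\um_1\Big].
\end{align*}
Invert this rational transform at $r=1$ and use \eqref{eq:theta}. With
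$J=e^{z-t}P(t)/P(z)$, we obtain
\begin{equation}
\label{eq:moments}
\frac{\E[\delta^j]}{(\nu)_j}=\int_0^\infty\!\!\oint
J\Big[\phi(z)^j\tr(\uL_t\uL_z)+j\phi(z)^{j-1}\um_1^*\uL_t\uL_z^2\um_1\Big]
\frac{\dd z}{2\pi\mathrm i}\,\dd t ,
\end{equation}
where $z$ runs over any sufficiently large circle.

\subsection{The c.d.f.\ and its coefficients}

It is convenient to treat all directions at once. For $\ua\in\mathbb C^p$, define
\[
S(\uOm,\ua)=\Pr(\ua^*\uW^{-1}\ua\ge1),\qquad T(\uOm,\ua)=e^{\|\ua\|^2}S(\uOm,\ua).
\]
Both functions are invariant under $(\uOm,\ua)\mapsto(\mb U\uOm\mb U^*,\mb U\ua)$ for
unitary $\mb U$. Since $S(\uOm,\sqrt w\,\ue_1)=\Pr(\rho\le w)=\E[F_{\nu+B}(w)]$, we have
\begin{equation}
\label{eq:TB}
T(\uOm,\sqrt w\,\ue_1)=\sum_{k=0}^\infty\Pr(B\le k)\,\frac{w^{\nu+k}}{(\nu+k)!}.
\end{equation}

\begin{proposition}
\label{prop:cdf}
Let $\uSig=\uI_p$, and let $\uOm\succ\mb0$ have eigenvalues $\omega_1,\dots,\omega_p$.
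Put $\uR_z=(z\uI_p+\uOm)^{-1}$ and $\Pi(z)=\det(z\uI_p+\uOm)$. Then
\begin{equation}
\label{eq:cdf}
T=\int_0^\infty\!\!\oint_{\mathcal C}e^{z-t}t^{\nu-1}\frac{\Pi(t)}{\Pi(z)}\,
\frac{(\ua^*\uR_z\ua)^{\nu-1}}{(\nu-1)!}\,e^{\ua^*\uOm\uR_z\ua}\,
\frac{\ua^*\uOm\uR_z\uR_t\ua}{t-z}\,\frac{\dd z}{2\pi\mathrm i}\,\dd t ,
\end{equation}
where $\mathcal C$ consists of small circles in $\operatorname{Re}z<0$, one around each
distinct point $-\omega_i$.
\end{proposition}

\begin{proof}
By invariance we may take $\ua=\sqrt w\,\ue_1$ with $w>0$. Write
\[
\Pr(\rho\le w\,|\,\delta)=e^{-\delta}\sum_k\frac{\delta^k}{k!}F_{\nu+k}(w)
=\sum_jh_j\delta^j,\qquad|h_j|\le\frac{2^j}{j!}.
\]
Let $\mb z_1,\mb z_2$ be independent standard Gaussian vectors in $\mathbb C^\nu$. For
$0\le s<1/2$, substituting $s\|\mb z_2\|^2$ for $\delta$ and averaging gives
\[
\sum_jh_j(\nu)_js^j=\Pr(\|\mb z_1+\sqrt s\,\mb z_2\|^2\le w)
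=F_\nu\Big(\frac w{1+s}\Big)=:\hat h(s).
\]
The series equals $\hat h(s)$ for all complex $|s|<1/2$, by analyticity. Choose the
circle in \eqref{eq:moments} so that $|\phi|\le1/4$ on it. Since $P(t)\uL_t$ is a
polynomial in $t$, we may sum over $j$ under the integrals. Thus $S$ is the double
integral of
\begin{align}
J\Big[&\hat h(\phi(z))\tr(\uL_t\uL_z)+\hat h'(\phi(z))\,\um_1^*\uL_t\uL_z^2\um_1\Big]
\nonumber\\
&=-(\partial_z+\partial_t)\frac{J\,\hat h(\phi(z))}{t-z}
+J\,\hat h'(\phi(z))\frac{\phi(t)-\phi(z)}{(t-z)^2},
\label{eq:split}
\end{align}
where the equality follows from $\uL_z-\uL_t=(t-z)\uL_t\uL_z$.

Now $P(z)=z^\nu\det(z\uI_{p-1}+\uM_2^*\uM_2)$, and
$P(z)(1+\phi(z))=\det(z\uI_n+\uM\uM^*)=z^{\nu-1}\Pi(z)$. Therefore
\[
\psi(z):=\frac w{1+\phi(z)}=z\,\ua^*\uR_z\ua,\qquad wP(z)=z^{\nu-1}\Pi(z)\psi(z).
\]
It follows that
\begin{align*}
\frac{\hat h(\phi(z))}{P(z)}&=\frac{w\,(\ua^*\uR_z\ua)^{\nu-1}}{\Pi(z)}\,
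\frac{F_\nu(\psi(z))}{\psi(z)^\nu},\\
J\,\hat h'(\phi(z))\,[\phi(t)-\phi(z)]&=e^{z-t}t^{\nu-1}\frac{\Pi(t)}{\Pi(z)}
\frac{(\ua^*\uR_z\ua)^{\nu-1}}{(\nu-1)!}e^{-\psi(z)}[\psi(t)-\psi(z)].
\end{align*}
The function $F_\nu(s)/s^\nu$ is entire. So, for fixed $t>0$, the right side of
\eqref{eq:split} is holomorphic in $z$ except possibly at $t$ and at the points
$-\omega_i$. The left side is holomorphic at $z=t$. We may therefore replace the large
circle by $\mathcal C$.

On $\mathcal C\times[0,\infty)$, $t-z$ stays away from zero. The first term on the
right of \eqref{eq:split} integrates to zero, because $\mathcal C$ is closed and
$P(0)=0$. The second term gives \eqref{eq:cdf}, because
$\psi(z)=\|\ua\|^2-\ua^*\uOm\uR_z\ua$ and
$\psi(t)-\psi(z)=(t-z)\,\ua^*\uOm\uR_z\uR_t\ua$.
\end{proof}

By \eqref{eq:cdf}, $T$ is smooth in $\uOm\succ\mb0$ and entire in $(\ua,\bar\ua)$, and
its power series in $(\ua,\bar\ua)$ may be differentiated termwise with respect to
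$\uOm$. Take $\uOm=\diag(\omega_1,\dots,\omega_p)$ and $v_i=|a_i|^2$. Define
\begin{align*}
\langle f\rangle_\ual&=[\zeta^{\nu-1}]\int_0^\infty\!\!\oint_{\mathcal C}
f(z,t,\zeta)\,e^{z-t}t^{\nu-1}\prod_{i=1}^p
\frac{(t+\omega_i)(\zeta+\omega_i)^{\alpha_i}}{(z+\omega_i)^{\alpha_i+1}}\,
\frac{\dd z}{2\pi\mathrm i}\,\dd t,\\
A_\ual&=\sum_{i=1}^p\frac{\alpha_i\omega_i}{(\zeta+\omega_i)(t+\omega_i)} .
\end{align*}
Since $(\ua^*\uR_z\ua)^{\nu-1}/(\nu-1)!=[\zeta^{\nu-1}]e^{\zeta\ua^*\uR_z\ua}$,
expanding \eqref{eq:cdf} yields
\begin{equation}
\label{eq:series}
T=\sum_\ual s_\ual\frac{\uv^\ual}{\ual!},\qquad
s_\ual=\Big\langle\frac{A_\ual}{t-z}\Big\rangle_\ual .
\end{equation}

\begin{remark}
\label{rem:pos}
If a contour encloses the real points $z_0,\dots,z_k$, then
$(2\pi\mathrm i)^{-1}\oint e^z\prod_j(z-z_j)^{-1}\dd z$ is a divided difference of the
exponential function, and so it is positive. Consequently, $\langle f\rangle_\ual\ge0$
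and $\langle A_\ual f\rangle_\ual\ge0$ whenever $f$ is a bounded nonnegative function
of $t$ multiplied by factors $(z+\omega_i)^{-1}$.
\end{remark}

\section{Loewner monotonicity in the complex case}
\label{sec:complex}

We write the derivative of $T$ as a sum of quadratic forms, diagonalize each form, and
show that the resulting coefficients have one sign. Until Section~\ref{sec:main},
$\uOm$ is diagonal with distinct positive entries.

\subsection{The derivative with respect to the noncentrality}

For Hermitian $\mb H=(h_{ij})$, let $\partial_{\mb H}T=\sum_{i,j}T_{ij}h_{ij}$ be the
derivative of $T(\uOm+\epsilon\mb H,\ua)$ at $\epsilon=0$, and define $S_{ij}$
likewise. By first-order perturbation theory, $\omega_i$ changes at rate $h_{ii}$. The
squared modulus $v_i$ of the component of $\ua$ along the $i$th eigenvector changes at
rate $\sum_{j\ne i}2\operatorname{Re}(\bar a_ih_{ij}a_j)/(\omega_i-\omega_j)$. Hence
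\eqref{eq:series} gives
\begin{equation}
\label{eq:deriv}
-\partial_{\mb H}T=\sum_\uga\frac{\uv^\uga}{\uga!}\sum_{i,j}g^\uga_{ij}\,\bar a_ih_{ij}a_j
+\sum_ih_{ii}\sum_{\ual:\,\alpha_i=0}\frac{\uv^\ual}{\ual!}
\Big(-\frac{\partial s_\ual}{\partial\omega_i}\Big),
\end{equation}
where the real symmetric matrix $\mb G^\uga=(g_{ij}^\uga)$ has entries
\[
g^\uga_{ii}=-\frac1{\gamma_i+1}\frac{\partial s_{\uga+\ue_i}}{\partial\omega_i},\qquad
g^\uga_{ij}=-\frac{s_{\uga+\ue_i}-s_{\uga+\ue_j}}{\omega_i-\omega_j}\quad(i\ne j).
\]
When $\alpha_i=0$, the variable $\omega_i$ enters $s_\ual$ only through the factor
$(t+\omega_i)/(z+\omega_i)$. So Remark~\ref{rem:pos} gives
\begin{equation}
\label{eq:easy}
-\frac{\partial s_\ual}{\partial\omega_i}
=\Big\langle\frac{A_\ual}{(z+\omega_i)(t+\omega_i)}\Big\rangle_\ual\ge0
\qquad(\alpha_i=0).
\end{equation}
It remains to study $\mb G^\uga$. Fix $\uga$, drop it from the notation, and put
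\[
q_i=\gamma_i+1,\qquad\ell_i=s_{\uga+\ue_i}-s_\uga .
\]

\begin{proposition}
\label{prop:rows}
The matrix $\mb G$ satisfies
\begin{equation}
\label{eq:rows}
g_{ij}=-\frac{\ell_i-\ell_j}{\omega_i-\omega_j}\quad(i\ne j),\qquad
\sum_{i=1}^pq_ig_{ij}=\ell_j\quad(1\le j\le p).
\end{equation}
\end{proposition}

\begin{proof}
The first relation is the definition. For the second, let $\varphi$ be a smooth,
compactly supported function on the Hermitian matrices. By the chain rule,
$f(\uX,\ua)=\varphi(\uX^*\uX-\ua\ua^*)$ satisfies
\[
\sum_ia_i\frac{\partial f}{\partial\bar x_{ki}}
+\sum_jx_{kj}\frac{\partial f}{\partial\bar a_j}=0,\qquad1\le k\le n.
\]
Write $\uM=(\mu_{kj})$. Taking expectations turns $\partial/\partial\bar x_{ki}$ into
$\partial/\partial\bar\mu_{ki}$, and turns multiplication by $x_{kj}$ into
$\mu_{kj}+\partial/\partial\bar\mu_{kj}$. Thus $\E[f]$ is annihilated by
\[
\sum_i\Big(a_i+\frac{\partial}{\partial\bar a_i}\Big)\frac{\partial}{\partial\bar\mu_{ki}}
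+\sum_j\mu_{kj}\frac{\partial}{\partial\bar a_j}.
\]
Let $\varphi$ increase to the indicator of the positive definite cone. Then
$\E[f]\to1-S$ boundedly, so this operator annihilates $S$ as a distribution, and
pointwise where $\uOm\succ\mb0$. We have
$\partial S/\partial\bar\mu_{ki}=\sum_j\mu_{kj}S_{ij}$, and $\uM$ has full column rank.
Cancelling $\uM$ and substituting $S=e^{-\|\ua\|^2}T$ gives
\[
-\sum_i\frac{\partial T_{ij}}{\partial\bar a_i}=\frac{\partial T}{\partial\bar a_j}-a_jT .
\]
Compare the coefficients of $a_j\uv^\uga/\uga!$. By \eqref{eq:series}, the right side
contributes $\ell_j$. By \eqref{eq:deriv}, the left side contributes $\sum_iq_ig_{ij}$,
because $\partial(\bar a_i\uv^\uga)/\partial\bar a_i=q_i\uv^\uga$ and the terms with
$\alpha_i=0$ do not involve $\bar a_i$.
\end{proof}

\subsection{Diagonalization of the quadratic forms}

Off the diagonal, $\mb G$ is a matrix of divided differences, as in Loewner's theory of
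monotone matrix functions \cite{loewner}. The relations \eqref{eq:rows} determine
$\mb G$ uniquely, as a linear function of $\bm\ell=(\ell_1,\dots,\ell_p)'$. To solve
them we use the secular function of a rank-1 update of a diagonal matrix
(cf.\ \cite{golub}),
\[
\eta(y)=\sum_{i=1}^p\frac{q_i}{y+\omega_i}-1 .
\]
It has $p$ distinct real zeros: one between each pair of adjacent poles, and one to the
right of the largest pole. For a zero $y$, let $\mb r(y)$ be the vector with entries
$r_i(y)=1/(y+\omega_i)$. Partial fractions give
\begin{equation}
\label{eq:pf}
\sum_i\frac{q_ir_i(y)}{z+\omega_i}=-\frac{\eta(z)}{z-y}.
\end{equation}
Taking $z$ to be another zero shows that the $p$ vectors $\mb r(y)$ are orthogonal for
the weights $q_i$. Therefore
\[
\bm\ell=\sum_{y:\,\eta(y)=0}\frac{c(y)}{\sum_iq_ir_i(y)^2}\,\mb r(y),\qquad
c(y)=\sum_iq_ir_i(y)\ell_i .
\]
The matrix $\mb r(y)\mb r(y)'$ satisfies \eqref{eq:rows} with $\mb r(y)$ in place of
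$\bm\ell$; the second relation there is exactly $\eta(y)=0$. By linearity,
\begin{equation}
\label{eq:G}
\mb G=\sum_{y:\,\eta(y)=0}\frac{c(y)}{\sum_iq_ir_i(y)^2}\,\mb r(y)\mb r(y)' .
\end{equation}

\subsection{The sign of the coefficients}

\begin{proposition}
\label{prop:sign}
We have $c(y)\ge0$ at every zero $y$ of $\eta$. Consequently, $\mb G^\uga$ is positive
semidefinite for every $\uga$.
\end{proposition}

\begin{proof}
Write $A=A_\uga$ and $\langle\cdot\rangle=\langle\cdot\rangle_\uga$, and put
\[
b(t)=\sum_i\frac{\gamma_it}{t+\omega_i}-(\nu-1).
\]
We use three rules, for rational functions $f$ without poles on
$\mathcal C\times[0,\infty)$:
\begin{align}
\langle\eta(z)f\rangle&=\langle\partial_zf\rangle,\label{eq:rz}\\
\langle t\eta(t)f\rangle&=\langle b(t)f-\partial_t(tf)\rangle,\label{eq:rt}\\
\langle(t-\zeta)Af\rangle&=\langle b(t)f\rangle
\quad\text{if $f$ does not depend on $\zeta$.}\label{eq:rzeta}
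\end{align}
Rule \eqref{eq:rz} is integration by parts, since the weight in $z$,
$\Phi(z)=e^z\prod_i(z+\omega_i)^{-q_i}$, satisfies $\Phi'=-\eta\Phi$. Rule
\eqref{eq:rt} is also integration by parts, since $e^{-t}t^{\nu-1}\Pi(t)$ has
logarithmic derivative $\eta(t)-b(t)/t$, and the factor $t$ removes the boundary term.
For \eqref{eq:rzeta}, note that $(t-\zeta)A=b(t)-b(\zeta)$, and that
\[
b(\zeta)\prod_i(\zeta+\omega_i)^{\gamma_i}
=\big(\zeta\partial_\zeta-(\nu-1)\big)\prod_i(\zeta+\omega_i)^{\gamma_i}
\]
has no term in $\zeta^{\nu-1}$.

By \eqref{eq:series}, and then by \eqref{eq:rzeta} with $\zeta-z=(t-z)-(t-\zeta)$,
\begin{align}
\ell_i&=\Big\langle\frac1{(t-z)(z+\omega_i)}
\Big[(\zeta-z)A+\frac{\omega_i}{t+\omega_i}\Big]\Big\rangle\nonumber\\
&=\Big\langle\frac1{z+\omega_i}
\Big[A-\frac{b(t)}{t-z}+\frac{\omega_i}{(t-z)(t+\omega_i)}\Big]\Big\rangle .
\label{eq:ell}
\end{align}

First, suppose that $y\ge0$. Then all $r_i(y)>0$, so it suffices to show that
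$\ell_i\ge0$. Rules \eqref{eq:rz} and \eqref{eq:rt} combine to give
\[
\langle-b(t)f\rangle
=\big\langle t\,[\eta(z)-\eta(t)]f-(\partial_z+\partial_t)(tf)\big\rangle .
\]
Apply this in \eqref{eq:ell} with $f=1/[(t-z)(z+\omega_i)]$. Since
\[
\frac{\eta(z)-\eta(t)}{t-z}=\sum_j\frac{q_j}{(z+\omega_j)(t+\omega_j)},\qquad
\frac{\omega_if}{t+\omega_i}-(\partial_z+\partial_t)(tf)
=\frac t{(z+\omega_i)^2(t+\omega_i)},
\]
we obtain
\[
\ell_i=\Big\langle\frac1{z+\omega_i}\Big[A+\frac t{(z+\omega_i)(t+\omega_i)}
+\sum_j\frac{q_jt}{(z+\omega_j)(t+\omega_j)}\Big]\Big\rangle .
\]
This is nonnegative by Remark~\ref{rem:pos}.

Second, suppose that $y<0$, and take the circles of $\mathcal C$ so small that $y$ lies
outside them. In \eqref{eq:ell}, write
\[
\frac{\omega_i}{(z+\omega_i)(t+\omega_i)}
=\frac1{t-z}\Big[\frac t{t+\omega_i}-\frac z{z+\omega_i}\Big],
\]
multiply by $q_ir_i(y)$, and sum over $i$ using \eqref{eq:pf}. This gives
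\[
c(y)=\Big\langle\frac{\eta(z)}{z-y}\Big[-A+\frac{b(t)}{t-z}+\frac z{(t-z)^2}\Big]
-\frac{t\eta(t)}{(t-y)(t-z)^2}\Big\rangle .
\]
Remove $\eta(z)$ by \eqref{eq:rz} and $t\eta(t)$ by \eqref{eq:rt}. The coefficient of
$A$ becomes $(z-y)^{-2}$. The coefficient of $b(t)$ becomes
\[
\partial_z\frac1{(z-y)(t-z)}-\frac1{(t-y)(t-z)^2}=-\frac1{(z-y)^2(t-y)} .
\]
The remaining terms are
\[
\partial_z\frac z{(z-y)(t-z)^2}+\partial_t\frac t{(t-y)(t-z)^2}
=-\frac y{(z-y)^2(t-y)^2}.
\]
All powers of $t-z$ have cancelled. One more use of \eqref{eq:rzeta} gives
\begin{equation}
\label{eq:factor}
c(y)=\Big\langle\frac1{(z-y)^2}
\Big[\frac{\zeta-y}{t-y}\,A-\frac y{(t-y)^2}\Big]\Big\rangle .
\end{equation}

The right side of \eqref{eq:factor} is the product of a factor in $(t,\zeta)$ and a
factor in $z$. The first is nonnegative. Indeed, since $y<0$, the square bracket
multiplied by $\prod_i(\zeta+\omega_i)^{\gamma_i}$ is, for each $t\ge0$, a polynomial
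in $\zeta$ with nonnegative coefficients. The second factor is
\[
\oint_{\mathcal C}\frac{\Phi(z)}{(z-y)^2}\,\frac{\dd z}{2\pi\mathrm i}.
\]
The residue of this integrand at $y$ is $\Phi'(y)=-\eta(y)\Phi(y)=0$, so we may add a
circle around $y$ to $\mathcal C$. The integral is then a divided difference of the
exponential function at real points, and it is positive by Remark~\ref{rem:pos}. Hence
$c(y)\ge0$, and \eqref{eq:G} completes the proof.
\end{proof}

\subsection{The comparison and its consequences}
\label{sec:main}

\begin{proposition}
\label{prop:complex}
In the complex case, let $n\ge p\ge1$ and fix $\uSig\succ\mb0$. If
$\mb0\preceq\uOm\preceq\tilde\uOm$, then
\[
\delta\lest\tilde\delta,\qquad B\lest\tilde B,\qquad\rho\lest\tilde\rho .
\]
\end{proposition}

\begin{proof}
We may assume that $\uSig=\uI_p$ and $p\ge2$. Let $\mb H\succeq\mb0$. By
\eqref{eq:easy}, Proposition~\ref{prop:sign} and the Schur product theorem, each term
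indexed by $\uga$ or by $(i,\ual)$ in \eqref{eq:deriv} is nonnegative. Each such term
is homogeneous in $(\ua,\bar\ua)$. Hence every homogeneous component of
$\partial_{\mb H}T$ is nonpositive. By unitary invariance this holds at each
$\uOm\succ\mb0$ with distinct eigenvalues, and by continuity at each $\uOm\succ\mb0$.
Then \eqref{eq:TB} gives $\partial_{\mb H}\Pr(B\le k)\le0$ for all $k$.

Integrate along the segment from $\uOm+\epsilon\uI_p$ to $\tilde\uOm+\epsilon\uI_p$,
and let $\epsilon\downarrow0$. The probabilities $\Pr(B\le k)$ are continuous in
$\uOm\succeq\mb0$, by dominated convergence with $\uM^*=(\uOm^{1/2}\ \ \mb0)$. Thus
$B\lest\tilde B$, and $\rho\lest\tilde\rho$ by \eqref{eq:chain}.

Finally, multiply the first columns of both mean matrices by $\sqrt c$. This preserves
the Loewner order and multiplies $\delta$ and $\tilde\delta$ by $c$. As $c\to\infty$,
the two mixture indices, divided by $c$, converge in distribution to $\delta$ and
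$\tilde\delta$. Hence $\delta\lest\tilde\delta$.
\end{proof}

\begin{remark}
A nonsingular column transformation turns $\ua^*\uW^{-1}\ua$, $\ua\ne\mb0$, into the
reciprocal of a scalar Schur complement. So, in the complex case,
$\uOm\preceq\tilde\uOm$ implies $\ua^*\tilde\uW^{-1}\ua\lest\ua^*\uW^{-1}\ua$ for every
$\ua$. In particular, $\E[\tilde\uW^{-1}]\preceq\E[\uW^{-1}]$ when $n>p$.
\end{remark}

\begin{remark}
Proposition~\ref{prop:complex} turns the complex rank-1 formulas of \cite{zf14,zf16}
into bounds for every rank. For example, let $\omega_{11\cdot2}$ be the squared
distance from $\um_1$ to the column space of $\uM_2$, and let
$\lambda_0=\omega_{11\cdot2}/\sigma_{11\cdot2}$. Then
$\uOm\succeq\omega_{11\cdot2}\ue_1\ue_1^*$. Hence $\rho$ stochastically dominates the
distribution with moment-generating function \cite[Eq.~(31)]{zf14}
\[
(1-\theta)^{-\nu}\,{}_1F_1\Big(\nu;n;\frac{\lambda_0\theta}{1-\theta}\Big).
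\]
This is the best bound in terms of $\lambda_0$, since it is attained when $\uM_2=\mb0$.
\end{remark}

\section{The real case}
\label{sec:real}

\subsection{Case with $\rank\uOm=1$ and $\rank\tilde\uOm=2$: failure of Loewner monotonicity}

Let $\uSig=\uI_p$, and suppose that only the first two columns $\um_1,\um_2$ of $\uM$
are nonzero. Write $\uOm=(\omega_{ij})$ and $\tau=\omega_{22}$. Given the second column
$\ux_2$ of $\uX$, the range of $\uQ_2$ is a uniform $\nu$-dimensional subspace of
$\ux_2^\perp$. Hence
\[
\E[\uQ_2]=\frac\nu{n-1}\,\E\Big[\uI_n-\frac{\ux_2\ux_2'}{\|\ux_2\|^2}\Big].
\]
For a unit vector $\ue\perp\um_2$, the identity
$\|\ux_2\|^{-2}=\int_0^\infty e^{-s\|\ux_2\|^2}\dd s$ and the substitution
$r=2s/(1+2s)$ give
\[
\kappa(\tau):=\E\Big[\frac{(\ue'\ux_2)^2}{\|\ux_2\|^2}\Big]
=\frac12\int_0^1(1-r)^{n/2-1}e^{-\tau r/2}\,\dd r .
\]
By symmetry, $\E[\uI_n-\ux_2\ux_2'/\|\ux_2\|^2]$ acts on $\um_2^\perp$ as
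multiplication by $1-\kappa$. Its trace is $n-1$, so its eigenvalue along $\um_2$ is
$(n-1)\kappa$. Therefore
\begin{equation}
\label{eq:mean}
\E[\rho]=\nu+\frac\nu{n-1}\Big[(1-\kappa(\omega_{22}))
\Big(\omega_{11}-\frac{\omega_{12}^2}{\omega_{22}}\Big)
+(n-1)\kappa(\omega_{22})\frac{\omega_{12}^2}{\omega_{22}}\Big].
\end{equation}

\begin{proposition}
\label{prop:fail}
In the real case, for all $n\ge p\ge2$ and $\uSig\succ\mb0$, there are noncentrality
matrices $\uOm\preceq\tilde\uOm$, of ranks $1$ and $2$, with
$\rank(\tilde\uOm-\uOm)=1$ and $\E[\tilde\rho]<\E[\rho]$. For this pair, all three
comparisons in Proposition~\ref{prop:complex} fail.
\end{proposition}

\begin{proof}
We may assume that $\uSig=\uI_p$. Let the only nonzero rows of the mean matrix be
$\sqrt\tau\,(1,1,0,\dots,0)$ and $\sqrt\epsilon\,(1+s,1,0,\dots,0)$. The noncentrality
matrix increases with $\epsilon$, and
\[
\omega_{22}=\tau+\epsilon,\qquad
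\frac{\omega_{12}^2}{\omega_{22}}=\tau+(1+2s)\epsilon+O(\epsilon^2),\qquad
\omega_{11}-\frac{\omega_{12}^2}{\omega_{22}}=s^2\epsilon+O(\epsilon^2).
\]
By \eqref{eq:mean},
\[
\frac{\dd\,\E[\rho]}{\dd\epsilon}\Big|_{\epsilon=0}
=\frac\nu{n-1}\Big[(1-\kappa)s^2+2(n-1)\kappa s+(n-1)(\kappa+\tau\kappa')\Big],
\]
where $\kappa$ and its derivative $\kappa'$ are evaluated at $\tau$. As
$\tau\to\infty$, Watson's lemma gives
\[
\kappa=\frac1\tau-\frac{n-2}{\tau^2}+O(\tau^{-3}),\qquad
\kappa'=-\frac1{\tau^2}+\frac{2(n-2)}{\tau^3}+O(\tau^{-4}).
\]
With $s=-(n-1)/\tau$, the derivative equals $-\nu\tau^{-2}+O(\tau^{-3})$. It is
negative for large $\tau$, so $\epsilon=0$ and a small $\epsilon>0$ give the required
pair. The last assertion follows from \eqref{eq:chain}.
\end{proof}

\begin{remark}
For a concrete example, take $n=p=2$, $\uSig=\uI_2$, and
\[
\uM=\begin{pmatrix}16&4\\0&0\end{pmatrix},\qquad
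\tilde\uM=\begin{pmatrix}16&4\\15&4\end{pmatrix}.
\]
Here $\kappa(\tau)=(1-e^{-\tau/2})/\tau$, so the mean of $\rho$ falls from
$17-16e^{-8}$ to $16.5-15e^{-16}$. With complex noise, the same argument gives
\eqref{eq:mean} with $\kappa(\tau)=\int_0^1(1-r)e^{-\tau r}\dd r$. For the same two
matrices, the mean then rises from about $16.00$ to about $16.03$.
\end{remark}

\subsection{Case with $\tilde\uOm$ proportional to $\uOm$: monotonicity for every rank}

We argue by induction on the dimension, using a differential inequality. For
$\uN\in\mathbb R^{n\times p}$, $\ub\in\mathbb R^p$ and $r>0$, define
\[
U(\uN,\ub,r)=\Pr(\uY'\uY-\ua\ua'\succ\mb0),\qquad
\uY=\uN+\uZ,\quad\ua=\ub+\sqrt r\,\mb z,
\]
where $\uZ$ and $\mb z$ are independent and standard Gaussian. This function is smooth.
Below, $\nabla$ and $\Delta$ are the Euclidean gradient and Laplacian in the indicated
variables, and a dot is the Euclidean inner product.

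\begin{proposition}
\label{prop:wave}
For $n\ge p\ge1$,
\[
(1+r)\Delta_\ub U+\ub\cdot\nabla_\ub U\le-\uN\cdot\nabla_\uN U .
\]
\end{proposition}

\begin{proof}
Allow the entries of $\uZ$ to have variance $s$. The event defining $U$ is a cone, so
its probability is invariant under $(\uN,\ub,s,r)\mapsto(c\uN,c\ub,c^2s,c^2r)$.
Differentiate at $c=s=1$, and use the heat equations $2\partial_sU=\Delta_\uN U$ and
$2\partial_rU=\Delta_\ub U$. This gives
\[
\uN\cdot\nabla_\uN U+\ub\cdot\nabla_\ub U+\Delta_\uN U+r\Delta_\ub U=0 .
\]
So it suffices to prove that $\Delta_\uN U\ge\Delta_\ub U$.

Regard $\uY$ and $\ua$ as variables, and put $\uK=\uY'\uY-\ua\ua'$, $D=\det\uK$ and
$\Box=\Delta_\uY-\Delta_\ua$. Since $\uK$ has at most one negative eigenvalue,
$\uK\succ\mb0$ if and only if $D>0$. From $\nabla_\uY D=2\uY\adj\uK$ and
$\nabla_\ua D=-2(\adj\uK)\ua$, we get
\[
\|\nabla_\uY D\|^2-\|\nabla_\ua D\|^2=4D\tr\adj\uK .
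\]
Write $\uK=\sum\varepsilon\,\uy\uy'$, where $\uy'$ runs over the $n$ rows of $\uY$,
with $\varepsilon=1$, and over $\ua'$, with $\varepsilon=-1$. The determinant is
quadratic in each $\uy$, and for invertible $\uK$,
\[
\varepsilon\Delta_\uy D=2\tr\adj(\uK-\varepsilon\uy\uy')
=2D\big[(1-\varepsilon\uy'\uK^{-1}\uy)\tr\uK^{-1}+\varepsilon\uy'\uK^{-2}\uy\big].
\]
Summing over the $n+1$ vectors gives the polynomial identity
$\Box D=2(n-p+2)\tr\adj\uK$. Hence, for any $C^2$ function $\varphi$,
\begin{equation}
\label{eq:box}
\Box\,\varphi(D)=2\,(\tr\adj\uK)\,
\big[(n-p)\varphi'(D)+2\big(\varphi'(D)+D\varphi''(D)\big)\big].
\end{equation}

For $k\ge3$, take $\varphi_k(x)=\log(1+k\max(x,0)^3)/\log k$. This function is $C^2$
with bounded first and second derivatives, and it vanishes for $x\le0$. Both
$\varphi_k(x)$ and $x\varphi_k'(x)$ are nondecreasing. Since $\tr\adj\uK>0$ where
$D>0$, \eqref{eq:box} gives $\Box\,\varphi_k(D)\ge0$ everywhere. Thus
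$(\Delta_\uN-\Delta_\ub)\E[\varphi_k(D)]\ge0$. As $k\to\infty$, $\varphi_k(D)$ tends to
the indicator of $\{D>0\}$, and it is dominated by $1+\log(1+|D|^3)$. Placing the
derivatives on the Gaussian density and passing to the limit gives
$\Delta_\uN U\ge\Delta_\ub U$.
\end{proof}

\begin{proposition}
\label{prop:ray}
In the real case, let $n\ge p\ge1$, and fix $\uSig\succ\mb0$ and
$\uM\in\mathbb R^{n\times p}$ of any rank. When $\uX$ has mean $c\uM$, the variables
$\delta$, $B$ and $\rho$ are stochastically nondecreasing in $c\ge0$.
\end{proposition}

\begin{proof}
We take $\uSig=\uI_p$ and use induction on $p$. By \eqref{eq:chain}, it suffices to
treat $\delta$. Put $\lambda=\|\um_1\|^2$. If $p=1$ or $\lambda=0$, then
$\delta=c^2\lambda$ and the claim is clear. So let $p\ge2$ and $\lambda>0$.

First, rotate the rows so that $\um_1=\sqrt\lambda\,\ue_1$, and split off the first row:
\[
\uM_2=\begin{pmatrix}\bm\mu'\\\uN_0\end{pmatrix},\qquad
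\uX_2=\begin{pmatrix}\ux'\\\uY\end{pmatrix}.
\]
As in the proof of \cite[Proposition~2]{skrt}, the matrix inversion lemma gives
\[
\delta=\frac{c^2\lambda}{1+\ux'(\uY'\uY)^{-1}\ux},
\]
where $\ux$ and $\uY$ are independent, with means $c\bm\mu$ and $c\uN_0$. Fix $w>0$.
For $c^2\lambda\le w$ we have $\Pr(\delta>w)=0$. For $c^2\lambda>w$, put
$r=w/(c^2\lambda-w)$. Almost surely, $\delta>w$ if and only if
$\uY'\uY-r\ux\ux'\succ\mb0$. Since $rc^2=(1+r)w/\lambda$,
\begin{equation}
\label{eq:tail}
\Pr(\delta>w)=U(\uN,\ub,r),\qquad\uN=c\uN_0,\quad\ub=\sqrt{(1+r)w/\lambda}\;\bm\mu,
\end{equation}
where $U$ is now taken in dimensions $(n-1,p-1)$.

Second, apply the induction hypothesis to $\uY$. For fixed $\ua\ne\mb0$, rotate the
columns so that $\ua$ is proportional to $\ue_1$. The event $\uY'\uY-\ua\ua'\succ\mb0$
then says that the scalar Schur complement of $\uY'\uY$ exceeds $\|\ua\|^2$. Its
probability therefore does not decrease when the mean of $\uY$ is scaled up. Averaging
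over $\ua$ gives $\uN\cdot\nabla_\uN U\ge0$.

Finally, differentiate \eqref{eq:tail}, using $2\partial_rU=\Delta_\ub U$:
\[
\frac{\dd}{\dd c}\Pr(\delta>w)=\frac{\uN\cdot\nabla_\uN U}{c}
+\frac{\dd r}{\dd c}\;\frac{(1+r)\Delta_\ub U+\ub\cdot\nabla_\ub U}{2(1+r)} .
\]
The first term is nonnegative. In the second, $\dd r/\dd c<0$, and the numerator is
nonpositive by Proposition~\ref{prop:wave}. Hence $\Pr(\delta>w)$ is nondecreasing in
$c$.
\end{proof}

\end{document}
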